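# Near-Optimal Robust Autobidding Auctions for Every Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much welfare an advertising platform can guarantee when quasi-linear (QL) advertisers compete with ROI-constrained value-maximizers (VM). We allow any model of clicks and any restrictions on the page, provided that each advertiser has one private value per conversion and can be removed without harming the others. We attach to each such market a number $\lambda$, its *thinning ratio*, and show that it determines the best possible guarantee up to a factor $O(\log\log M)$, where $M$ is the number of slots.

No prior-free mechanism that has equilibria, allows opting out, and pays no subsidies guarantees more than a $3\lambda$ fraction of optimal welfare, even with independent random valuations. Conversely, a truthful mechanism guarantees an $\Omega(\lambda/\log\log M)$ fraction at every Bayesian coarse correlated equilibrium, even with correlated valuations and budgets for VM advertisers. It runs VCG over a restricted set of outcomes, sometimes on a random sample of advertisers, and need not be computationally efficient. In contrast, the generalized first-price auction can fall short of the best guarantee by a factor almost linear in $M$.

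**Key words:** autobidding; price of anarchy; choice models; contention resolution

## 1. Introduction

A shopper who searches for running shoes sees a page of sponsored products. The advertisers behind them bid through automated agents. Some maximize profit, while others maximize conversions subject to a return-on-investment (ROI) target. The platform must choose its auction without knowing their values or objectives.

Galgana, Golrezaei, and Teng (2026) ask which auctions keep welfare high in this setting, and they compare three formats when each slot has a fixed click-through rate. They prove that the generalized first-price auction (GFP) keeps a $0.4569$ fraction of optimal welfare, even with correlated valuations. Their argument relies on the fact that a higher bid by one advertiser never helps another. This fails once products draw clicks from each other or ads differ in size. For instance, many small advertisers may displace one prominent product together, although none can do so alone. Since platforms differ widely in their layouts and shoppers, we ask the question separately for each of them.

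*Given a platform's layouts and its model of the shopper, what is the best welfare guarantee of any auction, and which auction comes close to it?*

**Model overview.** A *market* lists the pages that can be shown and the expected conversions that each page gives to each of $N$ advertisers. At most $M$ advertisers benefit from a page, and each may display several products. The mechanism knows the market, but not the objectives or the distribution of valuations. Its *price of anarchy* (PoA) is its worst ratio of equilibrium welfare to optimal welfare.

### 1.1. Contributions

**One number governs every market.** Take $K$ disjoint groups of advertisers and keep each advertiser with probability $2^{-K}$. The thinning ratio $\lambda$ measures how well the survivors of different groups can share a page, in the worst case. We prove that the optimal PoA lies between $\Omega(\lambda/\log\log M)$ and $3\lambda$ (Theorem 1). A question about all mechanisms and all their equilibria thus reduces to a packing question without incentives.

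**Table 1. Optimal price of anarchy**

| Market | Thinning ratio | Optimal PoA | Result |
|---|---|---|---|
| Any market | $\lambda$ | $\Omega(\lambda/\log\log M)$ and at most $3\lambda$ | Thm. 1 |
| Markov chain or logit shopper | at least $1/6$ | $\Omega(1/\log\log M)$ | Prop. 5 |
| $L$ Markov chain segments, worst case | $\Theta(1/\min\{L,\log M\})$ | the same, within $O(\log\log M)$ | Prop. 5 |

**Truthfulness is nearly free.** The upper bound covers first-price, all-pay, and arbitrary indirect mechanisms, as long as they are admissible (Section 3.3). The nearly matching mechanism is truthful. Hence in no market does giving up truthfulness gain more than a factor $O(\log\log M)$. The same is true of assuming independent valuations or Nash play.

**GFP and VCG can be far from optimal.** With a single Markov chain shopper, GFP can have PoA at most $2/M$, and the Vickrey–Clarke–Groves mechanism (VCG) can have PoA $0$ even without underbidding (Proposition 4).

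### 1.2. Relationship to Prior Work and Technical Contributions

For the upper bound, we replace QL advertisers in an equilibrium by VM advertisers who behave identically but are worth only what they pay. This forces every robust mechanism to satisfy an approximate *core* condition: any group of advertisers is either served or compensated for by revenue.

The main work is to meet this condition truthfully and without a prior. We show that the revenue of VCG on a suitable random sample is exactly the gain from thinning out the advertisers. We then design the set of outcomes over which VCG optimizes so that thinning always makes room for an excluded group. That set comes from an online allocation problem, which we solve by contention resolution at $O(\log\log M)$ time scales.

We do not optimize constants, and we do not improve the known constants for position auctions.

### 1.3. Extensions

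The guarantee extends to budgets for VM advertisers. It also extends to adversarial sequences of markets and valuations when advertisers do not underbid. We then bound $\lambda$ for standard choice models.

### 1.4. Organization

Section 2 reviews related work and Section 3 defines the model. Section 4 gives the main results, Section 5 the extensions, and Section 6 concludes. The e-companion contains the proofs.

## 2. Related Work

### 2.1. Closest Related Work

Second-price and VCG auctions keep half of the optimal welfare when VM advertisers do not underbid (Aggarwal et al. 2019, Dütting et al. 2026). For first-price auctions with both objectives, the constant $0.4569$ is due to Deng et al. (2024). Colini-Baldeschi et al. (2026) extend it to fractionally subadditive valuations, and Galgana et al. (2026) to sponsored shopping. We adopt the objectives and the Bayesian equilibrium notion of the last paper.

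Mehta (2022) and Liaw et al. (2023) show that broad classes of single-slot auctions cannot beat $1/2$ with many advertisers. Lv et al. (2023) design a truthful position auction for mixed objectives. Balseiro et al. (2025) study position auctions with logit and cascade users.

The closest result in spirit is that of Dütting and Kesselheim (2015). They characterize the allocation rules whose pay-your-bid mechanisms have good smoothness guarantees for QL bidders. We optimize over payment rules as well, and our upper bound applies to actual equilibria.

### 2.2. Revenue and the Core

With complements, VCG can earn nothing and leave the core (Ausubel and Milgrom 2002). Micali and Valiant (2008) obtain logarithmic worst-case revenue guarantees for truthful combinatorial auctions, and Goel et al. (2015) approximate the smallest core revenue in auctions for text and image ads. Our upper bound uses the revenue calculation of Myerson (1981) with the equal-revenue distributions familiar from Goldberg et al. (2006). It also uses, in reverse, the observation of Aggarwal et al. (2019) that a VM advertiser acts like a QL advertiser with scaled values.

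### 2.3. Contention Resolution

The thinning ratio is a relative of the correlation gap (Agrawal et al. 2012) in which only exponentially sparse samples count. We convert it into a rounding scheme by the duality argument of Chekuri et al. (2014). We also borrow VCG over a restricted range (Nisan and Ronen 2007), the splitting of a random set into sparser copies (Bollobás and Thomason 1987), and dyadic batching (Bentley and Saxe 1980). Building a convex function from a martingale game is inspired by Pisier (1975).

## 3. Model

### 3.1. Markets

A *page* is a vector $x\in\mathbb R_+^N$ whose entry $x_n$ is advertiser $n$'s expected number of conversions.

**DEFINITION 1 (MARKET).** A market with $M$ slots is a finite set of pages, each with at most $M$ nonzero entries, that is *excludable*. That is, for every page $x$ and set $A$ of advertisers, some page $x'$ has $x'_n\ge x_n$ for $n\in A$ and $x'_n=0$ otherwise.

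This covers every random-utility choice model, because removing products cannot reduce the clicks of those that remain. It also covers every downward-closed family of winner sets. In the sponsored shopping model, $x_n$ sums the click-through rates of advertiser $n$'s ads, weighted by their relative values. We treat these weights as known, since uniform bidding reveals them.

Let $\mathcal P$ be the convex hull of the pages, that is, the outcomes of lotteries over pages. It is downward closed (Lemma EC.1). We discard advertisers who never convert and choose units so that $\max_{x\in\mathcal P}x_n=1$. Thus $\mathcal P\subseteq[0,1]^N$ contains every unit vector. For $b\in\mathbb R_+^N$, let
$$B(b)\doteq\max_{x\in\mathcal P}\,b\cdot x .$$
We write $b_A$ for $b$ with the entries outside $A$ set to zero. A *$q$-sample* contains each advertiser independently with probability $q$.

### 3.2. Advertiser Objectives

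Advertiser $n$ privately observes her valuation $v_n\ge0$ per conversion. The profile $v$ has an arbitrary distribution with finite mean. If she pays $p_n$, her expected value and payment are $V_n\doteq\mathbb E[v_nx_n]$ and $P_n\doteq\mathbb E[p_n]$.

A QL advertiser maximizes $V_n-P_n$. A VM advertiser maximizes $V_n$ subject to the ROI constraint $P_n\le V_n$. We write
$$\mathrm{Wel}\doteq\sum_nV_n,\qquad \mathrm{Rev}\doteq\sum_nP_n,\qquad \mathrm{OPT}\doteq\mathbb E[B(v)].$$

### 3.3. Mechanisms

A mechanism gives each advertiser a set of messages and maps message profiles to a point of $\mathcal P$ and nonnegative payments. Each advertiser has an opt-out message with which she pays nothing. The mechanism may depend on the market, but not on the objectives or the distribution of $v$.

A mechanism is *truthful* if messages are bids $b_n\ge0$ and bidding $v_n$ is dominant for a QL advertiser, in expectation over the lottery. The ratio $b_n/v_n$ is her multiplier.

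A mechanism is *admissible* if it has a Bayes–Nash equilibrium whenever all advertisers are QL with independent, finitely supported valuations. This rules out vacuous guarantees. Every truthful mechanism is admissible, and so is every mechanism with finite message sets.

### 3.4. Equilibria and the Price of Anarchy

A strategy maps an advertiser's valuation to a message. A *Bayesian coarse correlated equilibrium* (BCCE) is a random strategy profile, independent of $v$, with two properties. First, all ROI constraints hold. Second, no advertiser improves her objective by switching to an independently drawn strategy, where a VM advertiser's deviation must satisfy her ROI constraint. A *Bayes–Nash equilibrium* (BNE) is a BCCE with independent strategies.

**DEFINITION 2 (PRICE OF ANARCHY).** The PoA of a mechanism in a market is the infimum of $\mathrm{Wel}/\mathrm{OPT}$ over all objectives, all valuation distributions with $\mathrm{OPT}>0$, and all BCCE.

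## 4. Results

**DEFINITION 3 (THINNING RATIO).** The thinning ratio of a market is
$$\lambda\doteq\inf\ \frac{2^K\,\mathbb E[B(u_R)]}{B(u^1)+\dots+B(u^K)} .$$
The infimum is over $K\ge1$ and vectors $u^1,\dots,u^K\in\mathbb R_+^N$ with disjoint supports and sum $u\neq0$. The set $R$ is a $2^{-K}$-sample.

The denominator is what the $K$ groups would obtain if each had its own page. The numerator is what their survivors obtain on one page, rescaled for the sampling. A single advertiser shows that $\lambda\le1$. Jensen's inequality gives $\lambda\ge1/N$, since at most $N$ groups are nonzero. Throughout, let
$$H\doteq10+2\lceil\log_2M\rceil,\qquad \ell\doteq\log_2(2+2\lambda H)=O(\log\log M).$$

**THEOREM 1.** *The following hold in every market.*

*(i) Every admissible mechanism has PoA at most $3\lambda$, even over BNE with independent valuations.*

*(ii) Some truthful mechanism has PoA at least $\lambda/(456\,\ell)$ over all BCCE, with arbitrarily correlated valuations and any mix of objectives.*

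Part (i) is Proposition 1. Part (ii) follows from Propositions 2 and 3.

### 4.1. A Limit on All Mechanisms

**LEMMA 1.** *Suppose a mechanism has PoA at least $\rho$ over BNE with independent valuations. Then every BNE of an all-QL instance with independent valuations satisfies, for every set $A$ of advertisers,*
$$\rho\,\mathbb E[B(v_A)]\le\sum_{n\in A}V_n+\mathrm{Rev}.\tag{1}$$

**PROPOSITION 1.** *If that mechanism is admissible, then $\rho\le3\lambda$.*

*Proof Overview.* Given groups $u^1,\dots,u^K$, start each valuation at $u_n$ and double it for every consecutive head in at most $K$ coin flips. Each group is then worth at least $(1+K/2)B(u^k)$. However, incentives bound revenue by the value of the advertisers who flip $K$ heads, and these form a $2^{-K}$-sample. If $\lambda$ is small, revenue is low and the groups cannot all be served, so (1) forces $\rho$ to be small. We give the proofs in EC.2.1. □

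### 4.2. A Nearly Matching Mechanism

A *range* is a nonempty compact set $\mathcal R\subseteq\mathcal P$. Let $\Phi(b)\doteq\max_{x\in\mathcal R}b\cdot x$.

*VCG on a set $A$* picks $x\in\mathcal R$ that maximizes $b_A\cdot x$, breaking ties lexicographically, and implements $x_A$. It charges each $n\in A$ the amount $b_nx_n-\Phi(b_A)+\Phi(b_{A\setminus\{n\}})$.

**Sampled VCG.** Run one of the following, each with probability $1/3$.

1. Run VCG on all advertisers.
2. Draw $q\in[1/2,1]$ with density $q^{-2}$, and run VCG on a $q$-sample.
3. Draw a uniform advertiser $n$ and an exponential price $\zeta$ with mean one. If $b_n\ge\zeta$, give her $x_n=1$ and charge her $\zeta$. Nobody else is served.

The third branch only serves to make incentives strict. The performance of the first two depends on the range.

**DEFINITION 4 (RESILIENT RANGE).** A range is *$\kappa$-resilient* if, for a $\tfrac12$-sample $S$,
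$$2\,\mathbb E[\Phi(b_S)]\ge\Phi(b-v)+\kappa B(v)\qquad\text{whenever }0\le v\le b.\tag{2}$$

Informally, after half of the advertisers leave, the rest can keep their allocations in expectation and make room for a $\kappa$ share of any other page.

**PROPOSITION 2.** *With a $\kappa$-resilient range, Sampled VCG is truthful and its expected outcome satisfies*
$$v\cdot x(b)+\sum_np_n(b)\ge\frac\kappa3B(v)\qquad\text{whenever }0\le v\le b.\tag{3}$$
*Its PoA is at least $\kappa/6$.*

*Proof Overview.* The first branch has welfare at least $\Phi(b)-\Phi(b-v)$. The second has revenue exactly $2\,\mathbb E[\Phi(b_S)]-\Phi(b)$. Adding these gives (3). The third ensures that nobody underbids at a BCCE. We give the proof in EC.2.2. □

**PROPOSITION 3.** *Every market has a $\frac1{4C}$-resilient range, where $C\doteq\min\{H+1,\ 19\ell/\lambda\}$.*

*Proof Overview.* Since VM advertisers may overbid by any factor, (2) cannot afford to lose even a small fraction of $\Phi(b-v)$. We meet this requirement through an auxiliary online problem. In each round an adversary requests a page, and a random half of the advertisers survive. We must give each new request a fixed share, and never lower a survivor's allocation in expectation. The allocations reachable by such a strategy form a resilient range.

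We serve the newest requests by a lottery. For older ones, the thinning ratio lets a batch of $K$ requests share one outcome after about $K$ rounds. Batches double in size as they age, and after $H$ rounds we retain at most one advertiser, so only $O(\ell)$ batches are needed at once. Merging a batch may fail for some advertisers. An entropy argument makes this unlikely, and we discount each allocation in advance by its conditional probability of failure. We give the proof in EC.2.3. □

### 4.3. GFP and VCG

In a general market, both mechanisms show a page that maximizes $b\cdot x$. GFP charges $b_nx_n$, and VCG charges externalities. A familiar example with complements (Ausubel and Milgrom 2002) shows that neither can replace Sampled VCG in Theorem 1.

**PROPOSITION 4.** *For every $M\ge2$, some market with a Markov chain shopper has $\lambda\ge1/6$, while GFP has PoA at most $2/M$ and VCG has PoA $0$. For VCG, this holds even if all multipliers are at least one.*

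## 5. Extensions

In Sections 5.1 and 5.2, we run Sampled VCG with $\kappa$-resilient ranges, where $0<\kappa\le1$.

### 5.1. Budgets

Let each VM advertiser have a private budget $\beta_n$, so that her strategy and her deviations must also satisfy $P_n\le\beta_n$. Set $\beta_n=\infty$ for QL advertisers. *Liquid welfare* is $\sum_n\min\{V_n,\beta_n\}$, and its optimum is over all rules that map valuations to $\mathcal P$.

**COROLLARY 1.** *Every BCCE attains at least a $\kappa/7$ fraction of the optimal liquid welfare.*

### 5.2. Repeated Auctions

Under Sampled VCG, multipliers below one are dominated for both objectives. If advertisers avoid them, no equilibrium assumption is needed. Let $\nu$ be the sum over advertisers of the amount, if any, by which average payment exceeds average value.

**COROLLARY 2.** *Consider any sequence of markets, valuations, and multipliers of at least one. Then average welfare is at least $\kappa/6$ times average optimal welfare, minus $\nu/2$. Values and payments are taken in expectation over each round's lottery.*

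### 5.3. Choice Models

A *Markov chain shopper* moves among products according to a Markov chain until she either reaches a displayed product, which she clicks, or leaves. The multinomial logit model is a special case (Blanchet et al. 2016). With *$L$ segments*, her chain is drawn from $L$ possibilities. A page displays at most $M$ products, each with a known conversion rate, and an advertiser may own many of them.

**PROPOSITION 5.** *(i) Position auctions with multi-item demand, in which slots may stay empty, have $\lambda\ge3/4$.*

*(ii) Markets with $L$ Markov chain segments have $\lambda\ge1/(6L)$.*

*(iii) Every market has $\lambda\ge1/(72(H+1))$. For $M\ge4$, some market with at most $L$ Markov chain segments has $\lambda\le4/\min\{L,\lfloor\frac12\log_2M\rfloor\}$.*

## 6. Conclusion

We determined the best welfare guarantee against mixed autobidders, within a factor $O(\log\log M)$, in every excludable market with one private value per advertiser. It is given by the thinning ratio, and a truthful mechanism attains it within that factor.

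### 6.1. Managerial Insights

**Diagnosing a market.** A market is hard when it contains several large groups whose conflicts persist after most of their members leave. In such a market, no admissible auction has a good guarantee.

**Choice of mechanism.** A guarantee for GFP with fixed click-through rates need not survive when ads affect each other's clicks. Restricting the outcomes and occasionally excluding advertisers at random recovers nearly all of the attainable guarantee.

**Open questions.** We do not know whether truthful mechanisms are always within a constant factor of the optimum. Our range is not constructed efficiently. Finally, the upper bound uses random valuations, and we make no claim about the best mechanism for fixed valuations.

# Electronic Companion

## EC.1. Preliminaries and Technical Lemmas

**LEMMA EC.1.** *If $x\in\mathcal P$ and $0\le y\le x$, then $y\in\mathcal P$.*

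*Proof.* By scaling coordinates within a convex combination, it suffices to treat a page $x$. We induct on the size of the support $A$ of $y$. If $A$ is empty, then $y=0$ is a page by excludability.

Otherwise, let $x'$ be the page that excludability gives for $A$, and let $\pi\doteq\min_{n\in A}y_n/x'_n\in(0,1]$. If $\pi=1$, then $y=x'$. If not, $y'\doteq(y-\pi x')/(1-\pi)$ satisfies $0\le y'\le x'$ and has smaller support. Hence $y=\pi x'+(1-\pi)y'\in\mathcal P$. □

The next lemma shows that $K$ outcomes can be merged after thinning, with a small probability of failure for each advertiser.

**LEMMA EC.2.** *Let $z$ be the coordinatewise maximum of $z^1,\dots,z^K\in\mathcal P$, and let $D\ge0$ be an integer. There is a map $y$ from sets of advertisers to $\mathcal P$ such that, for a $2^{-(K+D)}$-sample $S$ and every $n$ with $z_n>0$,*
$$\Pr\big[y_n(S)<\lambda z_n/2\ \big|\ n\in S\big]\le7\cdot2^{-D}\ln\frac1{\lambda z_n}.$$

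*Proof. A guarantee in expectation.* Let $R$ be a $2^{-K}$-sample. Let $Y$ be the set of vectors $(\mathbb E[\hat y_n(R)\mid n\in R])_n$ over all maps $\hat y$ into $\mathcal P$. This set is compact, convex, and downward closed.

Fix $u\ge0$. Assign each $n$ to an index $k$ with $z^k_n=z_n$, and let $u^k$ be the part of $u$ assigned to $k$. Then
$$\max_{w\in Y}u\cdot w=2^K\,\mathbb E[B(u_R)]\ge\lambda\sum_kB(u^k)\ge\lambda\,u\cdot z .$$
By separation, $\lambda z\in Y$. Fix a map $\hat y$ that attains it.

*Concentration.* Let $r\doteq2^D$, and let $R_1,\dots,R_r$ be independent $2^{-(K+D)}$-samples. Their union contains each advertiser with probability at most $2^{-K}$. We can therefore add an independent sample $R_0$ so that $R=R_0\cup\dots\cup R_r$ is a $2^{-K}$-sample. Define
$$y(S)\doteq\mathbb E[\hat y(S\cup R_0\cup R_2\cup\dots\cup R_r)]\in\mathcal P .$$

Fix $n$, and let $f\doteq\hat y_n(R\cup\{n\})/(\lambda z_n)$. Then $\mathbb E[f]=1$ and $0\le f\le1/(\lambda z_n)$. The measure with density $f$ thus has relative entropy at most $\ln(1/(\lambda z_n))$ with respect to the law of $(R_0,\dots,R_r)$.

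Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Since $f$ is symmetric in $R_1,\dots,R_r$, the density $f_1\doteq\mathbb E[f\mid R_1]$ satisfies
$$\mathbb E[f_1\ln f_1-f_1+1]\le\frac1r\ln\frac1{\lambda z_n}.$$
The integrand is nonnegative, and it exceeds $(1-\ln2)/2>1/7$ when $f_1<1/2$. Hence $\Pr[f_1<1/2]\le(7/r)\ln(1/(\lambda z_n))$.

Finally, $f_1=y_n(R_1\cup\{n\})/(\lambda z_n)$, and $R_1\cup\{n\}$ has the law of $S$ given $n\in S$. □

## EC.2. Proofs for Section 4

### EC.2.1. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Since advertisers can opt out, $0\le P_n\le V_n$. We build a second instance. Replace each $n\notin A$ with $P_n<V_n$ by a VM advertiser with valuation $r_nv_n$, where $r_n\doteq P_n/V_n$. She sends the message that she sent at valuation $v_n$. If $r_n=0$, she draws $v_n$ privately for this purpose. All other advertisers are unchanged.

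Valuations remain independent, and each advertiser faces the same distribution of opposing messages. The unchanged advertisers therefore still best respond. A replaced advertiser has value $r_nV_n=P_n$, so her ROI constraint holds. If $r_n=0$, every strategy gives her value zero.

If $r_n>0$, consider a deviation with value $r_nV'$ and payment $P'\le r_nV'$. The original QL advertiser could have made the same deviation, so
$$(1-r_n)V'\le V'-P'\le V_n-P_n=(1-r_n)V_n .$$
Thus $V'\le V_n$, and we have a BNE.

In this BNE, every $n\notin A$ has value $P_n$. Welfare is therefore at most the right side of (1), while optimal welfare is at least $\mathbb E[B(v_A)]$. □

*Proof of Proposition 1.* Fix $u^1,\dots,u^K$ as in Definition 3, and let $\Gamma\doteq2^K\mathbb E[B(u_R)]$. Draw independent $G_n\in\{0,\dots,K\}$ with $\Pr[G_n\ge g]=2^{-g}$, and set $v_n\doteq2^{G_n}u_n$. Let $R_g\doteq\{n:G_n\ge g\}$. By admissibility, the all-QL instance has a BNE.

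*Welfare.* We have $v=u+\frac12\sum_{g=1}^K2^gu_{R_g}$, so $\mathbb E[v]=(1+K/2)u$. Since $2^gu_{R_g}=\mathbb E[2^Ku_{R_K}\mid R_g]$, Jensen's inequality gives $\mathbb E[B(2^gu_{R_g})]\le\Gamma$ for $0\le g\le K$. As $B$ is subadditive and homogeneous,
$$\mathrm{Wel}\le\mathbb E[B(v)]\le(1+K/2)\Gamma .$$

*Revenue.* Fix $n$. Let $X(g)$ and $U(g)$ be her expected allocation and utility given $G_n=g$. Opting out gives $U(0)\ge0$. By independence, type $g+1$ can imitate type $g$, so $U(g+1)\ge U(g)+2^gu_nX(g)$. Weighting this increment by $\Pr[G_n\ge g+1]=2^{-g-1}$ gives
$$V_n-P_n\ge\frac{u_n}2\sum_{g<K}X(g),\qquad\text{while}\qquad V_n=\frac{u_n}2\sum_{g<K}X(g)+u_nX(K).$$
Hence $P_n\le u_nX(K)=2^K\mathbb E[u_nx_n\mathbf 1\{n\in R_K\}]$. Summing over advertisers gives $\mathrm{Rev}\le\Gamma$.

*Combining the bounds.* Apply (1) to the support $A_k$ of each $u^k$. Jensen's inequality gives $\mathbb E[B(v_{A_k})]\ge(1+K/2)B(u^k)$. Summing over $k$,
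$$\rho\,(1+K/2)\sum_kB(u^k)\le\mathrm{Wel}+K\,\mathrm{Rev}\le3(1+K/2)\Gamma .$$
Taking the infimum over the groups gives $\rho\le3\lambda$. □

### EC.2.2. Proof of Proposition 2

*Incentives.* Under VCG on $A$, an advertiser $n\in A$ with valuation $t$ has utility $tx_n+b_{A\setminus\{n\}}\cdot x-\Phi(b_{A\setminus\{n\}})$. Bidding $t$ maximizes it. Her payment lies in $[0,b_nx_n]$, because $b_{A\setminus\{n\}}\cdot x\le\Phi(b_{A\setminus\{n\}})\le\Phi(b_A)$.

The third branch posts a price with full support. Hence, in the whole mechanism, bidding $t$ is the unique utility maximizer, $x_n$ is strictly increasing in $b_n$, and $0\le p_n\le b_nx_n$.

*Inequality (3).* The outcome $x$ of the first branch satisfies
$$v\cdot x=b\cdot x-(b-v)\cdot x\ge\Phi(b)-\Phi(b-v).$$
For the second branch, let $F(q)\doteq\mathbb E[\Phi(b_A)]$ for a $q$-sample $A$. Differentiating this polynomial gives
$$qF'(q)=\mathbb E\sum_{n\in A}\big(\Phi(b_A)-\Phi(b_{A\setminus\{n\}})\big).$$
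VCG on a $q$-sample therefore has expected revenue $F(q)-qF'(q)$. The second branch earns
$$\int_{1/2}^1\frac{F(q)-qF'(q)}{q^2}\,dq=\Big[-\frac{F(q)}q\Big]_{1/2}^1=2\,\mathbb E[\Phi(b_S)]-\Phi(b).$$
By (2), the welfare of the first branch and the revenue of the second sum to at least $\kappa B(v)$. Each branch has probability $1/3$, which proves (3).

*No underbidding.* Fix a BCCE. A QL advertiser bids $v_n$ almost surely, since otherwise truthful bidding would be strictly better.

Suppose a VM advertiser $n$ bids below $v_n$ with positive probability. Let $V^+$ and $P^+$ be her expected value and payment if she bid $\max\{b_n,v_n\}$ instead. Strict incentives give $V^+>V_n$ and $V^+-P^+>V_n-P_n\ge0$. This change depends on her equilibrium bid, so it is not an allowed deviation. We construct one that is allowed.

Let $V(a)$ and $P(a)$ be her expected value and payment under the constant multiplier $a$. Truthfulness at valuation $av_n$ gives
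$$aV(a)-P(a)\ge aV^+-P^+.\tag{EC.1}$$
If every $a\ge1$ satisfies ROI, then $V(a)\ge V^+-P^+/a>V_n$ for large $a$, a contradiction.

Otherwise, recall that multiplier one satisfies ROI. By bisection, there are $1\le a_1<a_2$ such that $a_1$ satisfies ROI, $a_2$ violates it, and $(a_2-a_1)V^+\le V^+-P^+$. For $i=1,2$, inequality (EC.1) gives
$$a_2V(a_i)-P(a_i)\ge a_1V^+-P^+\ge(a_2-1)V^+ .$$
Mix the two multipliers so that expected payment equals expected value $\bar V$. This mixture satisfies ROI, and $(a_2-1)\bar V\ge(a_2-1)V^+$. Thus $\bar V\ge V^+>V_n$, again a contradiction.

*Welfare.* We have shown that $b\ge v$ almost surely. Taking expectations in (3) gives $\mathrm{Wel}+\mathrm{Rev}\ge(\kappa/3)\mathrm{OPT}$. Every advertiser has $P_n\le V_n$, so $\mathrm{Wel}\ge(\kappa/6)\mathrm{OPT}$. □

### EC.2.3. Proof of Proposition 3

A *request* is a page whose entries below $1/(2M)$ have been set to zero. For every $v\ge0$, some request $z$ has $v\cdot z\ge B(v)/2$. Indeed, at most $M$ entries of an optimal page are removed, and each $v_n\le B(v)$.

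A *history* is a finite sequence $h=(z^1,S^1,\dots,z^T,S^T)$ of requests and sets of advertisers, possibly empty. We will construct points $x(h)\in\mathcal P$ such that, for every history $h$, request $z$, and advertiser $n$,
$$\mathbb E\big[x_n(h,z,S)\ \big|\ n\in S\big]\ge\max\Big\{x_n(h),\ \frac{z_n}{2C}\Big\},\tag{EC.2}$$
where $S$ is a $\frac12$-sample.

**Step 1: Inequality (EC.2) suffices.** Let $\mathcal R$ be the closure of the set of all $x(h)$. Fix $0\le v\le b$, and choose a request $z$ with $v\cdot z\ge B(v)/2$. For every $h$,
$$2\,\mathbb E[\Phi(b_S)]\ge\sum_nb_n\,\mathbb E[x_n(h,z,S)\mid n\in S]\ge(b-v)\cdot x(h)+\frac{B(v)}{4C}.$$
Taking the supremum over $h$ gives (2) with $\kappa=1/(4C)$.

**Step 2: Claims and tests.** Let $\varepsilon\doteq1/(2H)$ and $D\doteq\lceil\log_2(14H^2)\rceil$. Let $\mathcal J$ be the set of powers of two in $[1/\lambda,H]$. Then $|\mathcal J|\le\ell$ and $|\mathcal J|+1\le H$. The definition of $H$ also gives
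$$4MH^2\le2^H,\tag{EC.3}$$
because $(10+2m)^2\le256\cdot2^m$ for all integers $m\ge0$.

A *claim* is a pair $(t,n)$ with $z^t_n>0$, and $n$ is its owner. After round $T\ge t$, its *age* is $T-t$, and it is *alive* if $n\in S^t\cap\dots\cap S^T$. Each claim faces the tests below. It is *active* if it is alive and has failed none of the tests decided so far. An active claim was thus active in every round since its creation.

- *One batch test for each $K\in\mathcal J$.* Divide the rounds into consecutive blocks of length $K$. Let $I$ be the block that contains $t$, and let $e$ be its last round. Fix a map $y^I$ from Lemma EC.2 for the requests in $I$, and let $S_I\doteq S^{e+1}\cap\dots\cap S^{e+K+D}$. The claim fails if $y^I_n(S_I)<\lambda z^t_n/2$. This test is *set* in round $e$ and *decided* in round $e+K+D$.
- *One final test.* The claim fails if some advertiser $n'\ne n$ who owns an active claim after round $t$ belongs to $S^{t+1}\cap\dots\cap S^{t+H}$. This test is set in round $t$ and decided in round $t+H$.

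These definitions are inductive in the round. Once a test is set, its result depends on later sets but not on later requests.

We observe that *all active claims of age at least $H$ have the same owner*. Suppose $(t',n')$ and $(t,n)$ are two of them, with $t'\le t$ and $n'\ne n$. Then $(t',n')$ was active after round $t$ and stayed alive for $H$ more rounds. So $(t,n)$ failed its final test, a contradiction. It follows that, on every history, the active claims have at most $MH+1$ owners.

**Step 3: Each test rarely fails.** For a claim owned by $n$, compute probabilities by drawing all future sets as independent $\frac12$-samples conditioned to contain $n$.

When a final test is set, its failure probability is at most $(MH+1)2^{-H}\le\varepsilon$, by (EC.3).

Batch tests exist only if $\lambda\ge1/H$. In that case $\ln(2M/\lambda)\le\ln(2MH)\le H$. Since $z_n^t\ge1/(2M)$, Lemma EC.2 bounds the failure probability of a batch test, when it is set, by $7H2^{-D}\le\varepsilon$.

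**Step 4: The allocation.** Consider a test that is set in round $e$. Its *risk* after round $T$ is $\varepsilon$ if $T\le e$. If $T>e$, it is the failure probability given the history, computed as in Step 3.

The *weight* $w_{t,n}$ of an alive claim is the positive part of one minus the sum of its risks. Other claims have weight zero. A failed test has risk one, so only active claims have positive weight. Define
$$x_n(h)\doteq\frac1C\max_t\,z^t_nw_{t,n},$$
where the maximum is over advertiser $n$'s claims and is zero if she has none.

To check (EC.2), append $(z,S)$ to a history of length $T$ and condition on $n\in S$. Her alive claims stay alive. The expected risk of each of their tests does not increase:

- If $T<e$, it remains $\varepsilon$.
- If $T=e$, its new expectation is at most $\varepsilon$ by Step 3.
- If $T>e$, its expectation is unchanged by the tower property.

By convexity of the positive part, the expected weight of each of her claims does not decrease. Applying this to the claim that attains $x_n(h)$ gives the first bound in (EC.2).

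If $z_n>0$, her new claim has at most $H$ tests, each with risk $\varepsilon$. Its weight is at least $1/2$, which gives the second bound.

**Step 5: Feasibility.** Let $g_n$ be the largest $z^t_n$ among advertiser $n$'s active claims, or zero if she has none. Then $Cx(h)\le g$. By Lemma EC.1, it suffices to bound $g$ by a nonnegative combination of points of $\mathcal P$ with total coefficient at most $C$.

One unit vector covers all active claims of age at least $H$, and the last $H$ requests cover the others. This gives total coefficient $H+1$.

For the second bound, keep that unit vector, and cover the claims of age below $D+4/\lambda$ by their own requests. This uses total coefficient at most $D+4/\lambda+2$.

Each remaining active claim $(t,n)$ has age $a$ with $D+4/\lambda\le a<H$. Let $K$ be the power of two with $2K\le a-D<4K$. Then $K\in\mathcal J$. The claim's batch test for $K$ was decided by round $t+2K+D\le T$, and the claim passed it. Therefore
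$$z^t_n\le\frac2\lambda\,y^I_n(S_I).$$
For a fixed $K$, the relevant rounds $t$ lie in an interval of $2K$ rounds, which meets at most three blocks. The remaining claims thus need total coefficient at most $6|\mathcal J|/\lambda\le6\ell/\lambda$.

Finally, $\log_2H\le\ell-1+1/\lambda$, so $D\le5+2\log_2H\le3+2\ell+2/\lambda$. Since $\lambda\le1\le\ell$, the total coefficient is at most
$$5+2\ell+\frac6\lambda+\frac{6\ell}\lambda\le\frac{19\ell}\lambda .$$
The smaller of the two bounds is $C$, so $x(h)\in\mathcal P$. □

Propositions 2 and 3 give a truthful mechanism with PoA at least $1/(24C)\ge\lambda/(456\,\ell)$. This completes the proof of Theorem 1.

### EC.2.4. Proof of Proposition 4

There are one prominent product and $M$ small products, all with different owners. The shopper starts at the prominent product. If it is absent, she visits one uniformly random small product and then leaves. Proposition 5(ii) gives $\lambda\ge1/6$. Valuations and bids below are per click.

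*GFP.* Let the prominent advertiser be VM with valuation and bid $2/M$. She obtains her maximum value and satisfies ROI. Let the others be QL with valuation one and bid zero. Each would need to bid at least $2$ to receive clicks, which is unprofitable. This equilibrium has welfare $2/M$, while $\mathrm{OPT}=1$.

*VCG.* Let the prominent advertiser be QL with valuation and bid one. Let the others be VM with valuation $\delta\in(0,1)$ and bid $2$. Any $M-1$ of them have total weighted bid at least one, so each obtains her maximum value and pays nothing. This equilibrium has welfare $\delta$, while $\mathrm{OPT}=1$. □

## EC.3. Proofs for Section 5

### EC.3.1. Proofs of Corollaries 1 and 2

For Corollary 1, let $W$ be the liquid welfare at a BCCE, and let $A\doteq\{n:V_n<\beta_n\}$. QL advertisers still bid truthfully.

Suppose a VM advertiser in $A$ underbids with positive probability. Then EC.2.2 gives a deviation that satisfies ROI and has value above $V_n$. If it exceeds her budget, mix it with bidding zero so that she pays exactly $\beta_n$. The mixture satisfies ROI, so its value is at least $\beta_n>V_n$. In either case she has a profitable feasible deviation. Hence $b\ge v_A$ almost surely.

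Every advertiser has $P_n\le\min\{V_n,\beta_n\}$, so $\mathrm{Rev}\le W$. Applying (3) to $v_A$ gives $(\kappa/3)\mathbb E[B(v_A)]\le2W$. The optimal liquid welfare is therefore at most
$$\sum_{n\notin A}\beta_n+\mathbb E[B(v_A)]\le(1+6/\kappa)W\le7W/\kappa .$$

For Corollary 2, average (3) over the rounds. Average revenue is at most average welfare plus $\nu$, and rearranging gives the claim. □

### EC.3.2. Proof of Proposition 5

For (i) and (ii), fix $u^1,\dots,u^K$ and $R$ as in Definition 3. For each $k$, fix an optimal page for $u^k$ that shows only products of advertisers in its support. We use $(K-1)2^{-K}\le1/4$ and $K2^{-K}\le1/2$.

*Part (i).* Each slot is used by at most one ad from each group. Show an ad in its slot if its owner is the only user of that slot who belongs to $R$. Given that she belongs to $R$, this happens with probability at least $3/4$. Hence $\lambda\ge3/4$.

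*Part (ii).* Let $Z_k$ be the set of products on page $k$. Let $Z$ be the set of products in $\bigcup_kZ_k$ whose owners belong to $R$. The *reward* of a product is its conversion rate times its owner's entry of $u$.

Along the shopper's trajectory with nothing displayed, let $i_k$ be the first product of $Z_k$ that she visits, if any. Its expected reward is $B(u^k)$. Consider the stopping rule that stops at the first of the products $i_k$ that lies in $Z$.

Fix the trajectory and condition on the owner of $i_k$ belonging to $R$. Another $i_{k'}$ lies in $Z$ with probability at most $1/4$. The other owners contribute at most $M/2$ products to $Z$ in expectation, and hence more than $2M$ with probability at most $1/4$. With probability at least $1/2$, the rule therefore stops at $i_k$ and $|Z|\le3M$. Thus
$$\mathbb E\big[\text{reward}\cdot\mathbf 1\{|Z|\le3M\}\big]\ge2^{-K-1}\sum_kB(u^k).$$

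Now fix $R$ with $|Z|\le3M$, and fix a segment. Optimal stopping in a finite Markov chain is attained by stopping at the first visit to a fixed set, here some $Z'\subseteq Z$. Split $Z'$ into three sets of at most $M$ products. Displaying each set separately gives every product at least the clicks that it receives under $Z'$.

The segment's reward, weighted by its probability, is therefore at most $3B(u_R)$. Summing over segments gives $3L\,\mathbb E[B(u_R)]\ge2^{-K-1}\sum_kB(u^k)$, so $\lambda\ge1/(6L)$.

*Part (iii).* Propositions 1–3 give $3\lambda\ge1/(24C)\ge1/(24(H+1))$.

For the example, let $K\doteq\min\{L,\lfloor\frac12\log_2M\rfloor\}$. Take $K$ groups of $M$ products, all with different owners. As in Aouad et al. (2018), we use segments with geometrically decreasing probabilities, here $\pi_k\propto(M+1)^{-k}$. Segment $k$ visits all products of groups $1,\dots,k-1$ in order, then one uniformly random product of group $k$, and then leaves.

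On any page, only the displayed group with the smallest index $k$ receives clicks. Each of its displayed products receives between $\pi_k/M$ and $\pi_k/M+\sum_{j>k}\pi_j\le2\pi_k/M$ clicks.

Let $u^k$ give value $1/\pi_k$ per click to group $k$. Then $B(u^k)\ge1$ and $2^KB(u_R)\le2\max_kX_k$, where $X_k$ is $2^K/M$ times the number of members of group $k$ in $R$. Each $X_k$ has mean one and variance at most $2^K/M$. Hence
$$\mathbb E\big[\max_kX_k\big]\le1+\sqrt{K2^K/M}\le2,$$
and $\lambda\le4/K$. □
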